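# Holding a Setpoint Under Switching Delays: How Much Sensing Is Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kido, Sedwards and Hasuo bound the error that switching delays cause for a given open-loop switching signal. We ask how precise the best signal can be, and how many sensor messages it takes to do better. We consider $C^1$ switched systems that must stay within a small distance $\varepsilon$ of a setpoint. The setpoint is an exponentially stable equilibrium of a convex combination of the modes, and is not an equilibrium of any single mode. Delays are at most $\delta$, the clock period exceeds $\delta$, and both are small compared with $\varepsilon$.

Open-loop control works down to $\varepsilon$ of order $\sqrt\delta$ and no further. Below this order, the best deterministic protocol sends $\Theta(\delta/\varepsilon^2)$ messages per unit time. If the controller may toss coins on which the delays do not depend, the best rate drops to $\Theta(1)/(e^{\Theta(\varepsilon^3/\delta^2)}-1)$, with safety still guaranteed in every execution. For two modes we find the asymptotically exact open-loop threshold. For two modes and a scalar state we also find the limiting deterministic rate at the scale $\sqrt\delta$, and the exact exponent under independent random delays.

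## 1. Introduction

**Switching Delays.** When mode commands travel over a network, each one reaches the plant a little late. Kido et al. (2018) study this for incrementally stable switched systems with clock period $\tau$ and delays at most $\delta<\tau$. Given a suitable Lyapunov function comparable to the distance, they show that the delayed trajectory stays within $O(\delta/\tau)$ of the delay-free one when $\tau$ is small. They combine this bound with the symbolic synthesis of Girard et al. (2010). The resulting controller is open-loop.

Their bound points to a conflict. A precise controller must switch often, and every switching exposes it to another delay.

**The Question.** The conflict could be an artifact of a bound that treats all signals alike. We therefore ask: *what precision can any open-loop signal guarantee under switching delays, and how often must the plant report back if more precision is required?*

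We answer this for the task of staying within $\varepsilon$ of a setpoint forever. Our assumptions are that some convex combination of the modes stabilizes the setpoint exponentially, and that no single mode rests there. For $\delta<\tau\ll\varepsilon\ll1$, the least number of messages per unit time is as follows.

| Precision | Deterministic | Randomized |
|---|---|---|
| $\varepsilon\gg\delta^{1/2}$ | $0$ | $0$ |
| $\delta^{2/3}\ll\varepsilon\ll\delta^{1/2}$ | $\Theta(\delta/\varepsilon^2)$ | $\exp(-\Theta(\varepsilon^3/\delta^2))$ |
| $\varepsilon\ll\delta^{2/3}$ | $\Theta(\delta/\varepsilon^2)$ | $\Theta(\delta^2/\varepsilon^3)$ |

Both columns refer to the worst delay sequence. In the randomized column, that sequence does not depend on the controller's coins. The coins affect the traffic but never the safety.

**Why Randomization Helps.** Precision $\varepsilon$ takes about $1/\varepsilon$ switchings per unit time. Delays that resonate with them push the state at speed $\delta/\varepsilon$. If the pulses are placed at random, no fixed delay sequence can resonate, and the drift becomes a random walk. Stability then confines that walk for an exponentially long time. At $\varepsilon=\delta^{3/5}$, for instance, the deterministic rate is of order $\delta^{-1/5}$, while the randomized rate is $\exp(-\Theta(\delta^{-1/5}))$.

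**Contributions.** Theorem 4.6 proves the table for nonlinear systems of any dimension and with any number of modes. Its lower bounds cover all protocols, including those that send messages of unlimited length or convey information by silence.

For two modes, Theorem 5.2 gives the constant in the open-loop threshold. For two modes and a scalar state, Theorem 5.3 gives the limiting deterministic rate below the threshold in closed form, and Theorem 5.4 gives the exact exponent under i.i.d. delays. We do not determine the constant in the exponent for worst-case delays.

The proofs are in the appendices.

## 2. Switched Systems and Protocols

We fix a norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_*$. A *switched system* has modes $P=\{1,\dots,m\}$ and $C^1$ vector fields $f_p:\mathbb R^n\to\mathbb R^n$. We use the delay model of Kido et al. (2018).

**Definition 2.1 (delayed trajectory).** Let $0<\delta<\tau$. The times $k\tau$ are *ticks*, and the intervals between them are *slots*. Given *commands* $\sigma_0,\sigma_1,\ldots\in P$ and *delays* $d_0=0$, $d_1,d_2,\ldots\in[0,\delta]$, the *active mode* is
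$$p(t)=\sigma_k\quad\text{for } k\tau+d_k\le t<(k+1)\tau+d_{k+1}.$$
The trajectory solves $\dot x=f_{p(t)}(x)$ with $x(0)=0$. It is *$\varepsilon$-safe* if $\|x(t)\|\le\varepsilon$ for all $t\ge0$.

**Definition 2.2 (protocol).** A *protocol* consists of a sensor and a controller.

- At each tick, the sensor sends a message or stays silent. Its action may depend on the whole past, including the trajectory, the active modes and the delays. A message may contain anything.
- The controller chooses $\sigma_k$ from the messages sent before time $k\tau$ and the times at which they were sent.

In a *randomized* protocol, both may also depend measurably on a shared random seed. A protocol is *safe* if the trajectory is $\varepsilon$-safe for every seed and every delay sequence. It is *open-loop* if it never sends a message.

**Definition 2.3 (message rate).** Let $M(t)$ count the messages sent up to time $t$. The *rate* of a protocol is
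$$\sup_{d}\ \mathbb E\,\limsup_{t\to\infty}M(t)/t,$$
where $d$ ranges over delay sequences and the expectation is over the seed. We write $R_{\rm det}$ and $R_{\rm rand}$ for the infimal rates of safe deterministic and safe randomized protocols.

## 3. Setpoints and Stability

The setpoint is the origin. The following is assumed throughout.

**Assumption 3.1.**

1. There are weights $\theta_p\ge0$ with sum $1$ such that $\bar f=\sum_p\theta_pf_p$ vanishes at $0$ and $A=D\bar f(0)$ is Hurwitz.
2. $f_p(0)\neq0$ for every $p\in P$.

The second condition excludes the case in which the setpoint can be held without switching.

**Remark 3.2.** Suppose that the modes share an incremental Lyapunov function $V(x,y)$ in the sense of Girard et al. (2010), and that $V$ is comparable to a power of $\|x-y\|$. The decay inequality for $V$ is linear in the vector field, so it holds for $\bar f$ too. The flow of $\bar f$ then contracts exponentially, and $A$ is automatically Hurwitz.

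Unless stated otherwise, constants depend only on the vector fields, the weights and the norm. We put
$$\Lambda=\varepsilon^3/\delta^2 .$$

## 4. Message Rates I: Any Number of Modes

In this section we assume
$$0<\delta<\tau\le c_0\varepsilon,\qquad \varepsilon\le c_0, \tag{1}$$
where $c_0>0$ is a sufficiently small constant.

We first construct a protocol. For this purpose we discard the modes with $\theta_p=0$. Let $e_p$ be the unit vectors of $\mathbb R^m$, and let $|\cdot|$ be the maximum norm. The *imbalance* $Z(t)\in\mathbb R^m$ is defined by
$$\dot Z=-Z+e_{p(t)}-\theta,\qquad Z(0)=0 .$$
It records how far the recent use of each mode departs from its weight. Its coordinates sum to zero.

**Lemma 4.1.** There are $K_1,z_0>0$ such that, if $|Z(t)|\le z\le z_0$ for all $t$, then $\|x(t)\|\le K_1z$ for all $t$.

**Definition 4.2 (scrambled sequence).** Let $N\ge2/\min_p\theta_p$ be an integer, and put $\Theta_p=\theta_1+\dots+\theta_p$, with $\Theta_0=0$. For $j\ge0$ take independent uniform variables $U_j\in[0,1)$ and $V_j\in\{0,\dots,N-1\}$. Put
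$$C_{j,p}=\lfloor jN\Theta_p+U_j\rfloor-\lfloor jN\Theta_{p-1}+U_j\rfloor .$$
To form block $j$, list $C_{j+1,p}-C_{j,p}$ copies of $p$ for $p=1,\dots,m$, and rotate the list cyclically by $V_j$ places. The *scrambled sequence* is the concatenation of these blocks.

The integers $C_{j,p}$ sum to $jN$ and satisfy $|C_{j,p}-jN\theta_p|<1$. Each block is therefore well defined and has length $N$.

**Definition 4.3 (cruise-and-repair protocol).** For a small constant $c_1>0$, put
$$b=c_1\varepsilon,\qquad N=\lfloor b/(16\tau)\rfloor,\qquad H=2b/\min_p\theta_p .$$
The protocol alternates between two phases, starting with a cruise.

- *Cruise.* The controller plays a fresh scrambled sequence. At the first tick with $|Z|\ge b$, the sensor sends a vector $\hat Z$ with $|\hat Z-Z|\le b/8$. It takes $\hat Z$ from a finite $b/8$-net of $\{z:\sum_pz_p=0,\ |z|\le2b\}$.
- *Repair.* From the next tick on, the controller commands mode $p$ for $\lfloor(\theta_pH-\hat Z_p)/\tau\rfloor$ slots, for $p=1,\dots,m$ in turn. The sensor is silent meanwhile.

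Each message has a number of bits that depends only on $m$. The sensor needs the history of active modes, but neither the state nor the seed.

**Lemma 4.4.** If $c_1$ and then $c_0$ are small enough, there is $c_2>0$ such that the following hold.

1. The cruise-and-repair protocol is safe.
2. A cruise can produce a message within time $h$ only if $\min(h,1)\ge c_2\varepsilon^2/\delta$.
3. For each delay sequence, and conditionally on the past at its start, a cruise produces a message within time $h$ with probability at most $6m\lceil h\rceil\exp(-c_2\Lambda/\min(h,1))$.

All lower bounds in this section come from the next lemma. Here every mode is allowed again.

**Lemma 4.5.** There are $h_0,K_2>0$ with the following property. Take a window of consecutive slots, starting after time $0$, whose length $h$ satisfies $K_2\varepsilon^2/\delta\le h\le h_0$. Fix the state at its start, the preceding command, and the commands in the window. If the delays in the window are independent and uniform on $\{0,\delta\}$, then $\|x\|$ exceeds $\varepsilon$ in the window with probability at least
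$$\tfrac1{15}\exp(-K_2\Lambda/h).$$

Together, the lemmas give our main result.

**Theorem 4.6.** Under Assumption 3.1, there are $c_0,C_0>0$ such that the following hold whenever (1) holds.

(a) If $\varepsilon^2\ge C_0\delta$, there is a safe open-loop protocol.

(b) If $\varepsilon^2\le c_0\delta$, then
$$c_0\,\delta/\varepsilon^2\le R_{\rm det}\le C_0\,\delta/\varepsilon^2 .$$

(c) If $\varepsilon^2\le c_0\delta$, then
$$\frac{c_0}{e^{C_0\Lambda}-1}\le R_{\rm rand}\le\frac{C_0}{e^{c_0\Lambda}-1}.$$

**Remark 4.7.** The lower bound in (c) already holds for delays that are fair coin tosses in $\{0,\delta\}$. Thus, up to the constants in (c), scrambling makes the worst delay sequence no more costly than a random one.

## 5. Message Rates II: Exact Constants for Two Modes

Now let $P=\{0,1\}$, and let $\theta\in(0,1)$ denote the weight of mode $1$. Put
$$g=f_1(0)-f_0(0),\qquad \omega=\theta(1-\theta),\qquad \psi_u(s)=\langle u,e^{As}g\rangle .$$
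Then $f_p(0)=(p-\theta)g$. The *linear model* is
$$\dot\xi=A\xi+(p(t)-\theta)g,\qquad\xi(0)=0 .$$

**Lemma 5.1.** Let $\eta>0$, and let $\varepsilon$ be small enough in terms of $\eta$. For any active-mode signal, if one of $x$ and $\xi$ is $\varepsilon$-safe, then the other is $(1+\eta)\varepsilon$-safe.

The open-loop threshold is described by
$$\varepsilon_*=\min_{a>0}\ \max_{\|u\|_*\le1}\Big(a|\psi_u(0)|+\frac{\omega\delta}{2a}\int_0^\infty|\psi_u(s)|\,ds\Big). \tag{2}$$
The first term is the ripple, and the second is the accumulated effect of the delays. Rescaling $a$ shows that $\varepsilon_*$ is a positive constant times $\sqrt\delta$.

**Theorem 5.2.** Consider two modes satisfying Assumption 3.1, in any dimension. Let $\delta\to0$ with $\delta<\tau=o(\sqrt\delta)$. The infimum of the $\varepsilon$ that admit a safe open-loop protocol is $(1+o(1))\varepsilon_*$.

For $n=1$ we use the absolute value as the norm and write $A=-\kappa$. Then $\varepsilon_*=|g|\sqrt{2\omega\delta/\kappa}$.

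**Theorem 5.3.** In the setting of Theorem 5.2, let $n=1$. Fix $\varphi\in(0,\pi/2)$ and let $\varepsilon=\varepsilon_*\sin\varphi$. Then
$$R_{\rm det}\longrightarrow\frac{\kappa}{2\varphi\tan\varphi}.$$

The limiting rate thus vanishes like a square root as $\varepsilon/\varepsilon_*$ increases to $1$.

Finally, suppose that $d_k=\delta W_k$, where the $W_k$ are i.i.d. with a fixed law on $[0,1]$ of variance $v>0$. Let $R_{\rm iid}$ be the infimum of $\mathbb E\limsup M(t)/t$ over safe protocols, with the expectation taken over the delays too.

**Theorem 5.4.** Consider two modes satisfying Assumption 3.1, with $n=1$. Let $\delta\to0$ with $\delta<\tau=o(\varepsilon)$, $\varepsilon^2=o(\delta)$ and $\Lambda/\log(1/\delta)\to\infty$. Then
$$\log\frac1{R_{\rm iid}}=(1+o(1))\,\frac{4\kappa}{27\,\omega v|g|^3}\cdot\frac{\varepsilon^3}{\delta^2}.$$

**Remark 5.5.** The proofs yield a design rule for scalar systems. At the worst-case open-loop threshold, the ripple should take up one half of the margin $\varepsilon$. In the regime of Theorem 5.4, it should take up one third.

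## 6. Examples

**System Description.** Our first example is the boost DC-DC converter analyzed by Kido et al. (2018). It has two affine modes with distinct equilibria and a common quadratic Lyapunov function. Our second is the chopper $\dot y=-y+p$, with $p\in\{0,1\}$ and setpoint $y=1/2$.

**Analysis.** For the converter, each duty ratio $\theta\in(0,1)$ determines an equilibrium of $\bar f$, and $A$ is Hurwitz. If one mode vanished at that point, so would the other, which is impossible. Theorems 4.6 and 5.2 therefore apply at all these setpoints. A weighted maximum norm gives box-shaped safe regions.

For the chopper, $\kappa=g=1$ and $\omega=1/4$. The bound of Kido et al. (2018) with $V(x,y)=|x-y|$ is at least $\delta/\tau$, and the delay-free ripple is at least about $\tau/4$. Their sum is at least about $\sqrt\delta$, whatever the clock. The true open-loop limit is $\varepsilon_*=\sqrt{\delta/2}$.

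Halving that error deterministically costs $3\sqrt3/\pi\approx1.65$ messages per time constant in the limit. Under uniformly distributed delays, in the regime of Theorem 5.4, the optimal rate is $\exp(-(64/9+o(1))\varepsilon^3/\delta^2)$.

## 7. Related Work

The closest work is Kido et al. (2018), from which we take the model. Kido et al. (2019) treat the same delays with the Skorokhod distance. Both bound the error of a given signal from above. Pola et al. (2010) build symbolic models in which delays are adversarial moves, and Jungers et al. (2012) compare controllers that know the delays with controllers that do not, for linear systems. We know of no earlier bounds on the communication that switching delays make necessary.

Data rates for keeping a set invariant were introduced by Nair et al. (2004) and extended to uncertain systems by Tomar et al. (2021). Khojasteh et al. (2020) quantify how delays in the sensor channel raise the rate needed for an unstable plant. Åström and Bernhardsson (2002) show the benefit of threshold-triggered messages under external noise. In our problem the plant is stable, and the controller creates the uncertainty itself each time it switches.

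Several ingredients are borrowed.

- Lemma 4.1 is an averaging estimate of the kind used for rounding relaxed controls (Sager et al., 2012).
- The growth of jitter noise with the number of transitions is familiar from data converters (Cherry and Snelgrove, 1999).
- Random pulse placement is used to shape the spectra of power converters (Stanković et al., 1995).
- Using a secret seed against an unknown disturbance sequence goes back to arbitrarily varying channels (Blackwell et al., 1960).
- Lemma 4.5 uses the argument of Erdős (1945) for the Littlewood–Offord problem. That argument needs only monotonicity, so it applies to nonlinear dynamics.

## 8. Conclusions and Future Work

For holding a setpoint under Assumption 3.1 with a fast clock, switching delays have two critical precisions. Sensing becomes necessary at the order $\delta^{1/2}$. With randomization, and delays independent of the seed, it remains exponentially rare until the order $\delta^{2/3}$.

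Three questions remain open: the constant in the exponent of Theorem 4.6(c), the exact open-loop threshold for three or more modes, and the corresponding rates for tracking a moving reference.

## Appendix A. Proofs for Section 4

The letters $c$ and $K$ denote positive constants that may change from line to line.

We use the following estimate several times. Let $B$ be Hurwitz. Suppose that $|\int_I\chi|\le z$ for every interval $I$ contained in one of the sets $[i,i+1]\cap[0,t]$, $i\in\mathbb N$. Then
$$\Big|\int_0^te^{B(t-s)}\chi(s)\,ds\Big|\le K_B\,z. \tag{A.1}$$
To see this, integrate by parts on each of these sets and sum a geometric series.

### Proof of Lemma 4.1

Let $F(x)$ be the matrix with columns $f_p(x)$. Then $\dot x=\bar f(x)+F(x)(\dot Z+Z)$. The variable $y=x-F(x)Z$ satisfies $y(0)=0$ and
$$\dot y=\bar f(x)+F(x)Z-(DF(x)\dot x)Z .$$
As long as $\|x\|\le r\le1$, this gives
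$$\|\dot y-Ay\|\le\eta(r)\|x\|+Kz,$$
where $\eta(r)\to0$ as $r\to0$. Since $A$ is Hurwitz, on any initial interval where $\|x\|\le r$ we obtain
$$\sup\|x\|\le K\eta(r)\sup\|x\|+Kz .$$
Fix $r$ with $K\eta(r)\le1/2$. Then $\sup\|x\|\le2Kz$ on that interval. If $2Kz_0<r$, the norm of $x$ never reaches $r$. ∎

### Proof of Lemma 4.4

*Safety.* We always have $|Z|\le1$ and $|\dot Z|\le2$. Suppose that a cruise starts with $|Z|\le b/4$, as the first one does. Until the repair begins, $|Z|\le b+4\tau\le2b$.

The numbers $\theta_pH-\hat Z_p$ are nonnegative and sum to $H$. The repair therefore lasts between $H-m\tau$ and $H$, and $|Z|\le2b+2H$ throughout it. It contains at most $m$ switchings, so over the repair
$$\int(e_{p(t)}-\theta)\,dt=-\hat Z+O(\tau),\qquad\int Z\,dt=O(b^2).$$
It thus ends with $|Z|\le b/8+O(\tau+b^2)\le b/4$, if $c_0$ is small. By induction, $|Z|\le2b+2H$ forever. Lemma 4.1 gives safety once $c_1$ is chosen so that $K_1(2b+2H)\le\varepsilon$.

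*What a message requires.* Measure time from the start of a cruise, and imagine the cruise continued forever. Let $T=N\tau\in[b/32,b/16]$ and $\sigma(t)=\sigma_{\lfloor t/\tau\rfloor}$. Define
$$Q(t)=\int_0^t(e_{\sigma(s)}-\theta)\,ds,\qquad D(t)=\int_0^t(e_{p(s)}-e_{\sigma(s)})\,ds .$$
The first $j$ blocks contain mode $p$ exactly $C_{j,p}$ times. Hence $|Q|\le\tau+T\le2T$. Now
$$Z(t)=e^{-t}Z(0)+\int_0^te^{s-t}\,dQ(s)+\int_0^te^{s-t}\,dD(s).$$
The first term has norm at most $b/4$. The second has norm at most $4T\le b/4$, by integration by parts. A message therefore requires the third term to reach $b/2$.

By (A.1), a message within time $h$ implies the following event, for a constant $c>0$:

(∗) On one of the $\lceil h\rceil$ intervals $[i,i+1]\cap[0,h]$ with $0\le i<\lceil h\rceil$, two values of $D$ differ by at least $cb$.

*Part 2.* A block contains at most $m+1$ switchings, counting one at its first tick. Each coordinate of $D$ thus varies by at most $(m+1)\delta$ over a block. So (∗) implies
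$$cb\le(m+1)\delta\,\big(\min(h,1)/T+2\big).$$
Since $\delta/b$ is small, this gives $\min(h,1)\ge c_2\varepsilon^2/\delta$.

*Part 3.* We have $\mathbb E\,C_{j,p}=jN\theta_p$, and the rotations are uniform. Every single command of the scrambled sequence therefore has law $\theta$.

The increment of $D$ over block $j$ is
$$X_j=\sum_{k\in\text{block }j}d_k\,(e_{\sigma_{k-1}}-e_{\sigma_k}).$$
Given the starting time of the cruise, the $d_k$ are constants. Hence $\mathbb EX_j=0$ for $j\ge1$. Moreover $|X_j|\le(m+1)\delta$, and $X_j$ depends only on $U_{j-1},U_j,U_{j+1},V_{j-1},V_j$. The $X_j$ with $j\ge1$ in one residue class modulo $3$ are therefore independent.

Consider one interval in (∗). It contains at most $L=\min(h,1)/T$ complete blocks. Incomplete blocks and block $0$ contribute at most $3(m+1)\delta\le cb/2$ to an increment of $D$. So if (∗) occurs on this interval, a sum of consecutive $X_j$ has norm at least $cb/2$. It follows that an initial partial sum, in one of the three residue classes and one of the $m$ coordinates, has modulus at least $cb/12$.

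The maximal inequality of Hoeffding (1963) bounds the probability of this by
$$6m\exp\Big(-\frac{(cb/12)^2}{2L(m+1)^2\delta^2}\Big)\le6m\exp\Big(-\frac{c_2\Lambda}{\min(h,1)}\Big).$$
Summing over the intervals proves part 3. ∎

### Proof of Lemma 4.5

Call a choice of delays in $\{0,\delta\}$ *good* if $\|x\|\le\varepsilon$ throughout the window. We may assume that a good choice exists.

*Many switchings have the same type.* Follow the trajectory of a good choice. While the vector $f_{p(t)}(0)$ stays constant, the velocity equals this nonzero vector up to $O(\varepsilon)$. This can last only for time $O(\varepsilon)$.

Since $h\ge K_2\varepsilon$, the vector changes at least $ch/\varepsilon$ times if $K_2$ is large. Hence there are modes $p,q$ with $f_p(0)\ne f_q(0)$, and a set $J$ of slots, such that
$$|J|\ge ch/\varepsilon,\qquad(\sigma_{k-1},\sigma_k)=(p,q)\ \text{ for }k\in J .$$
We may take $|J|$ even.

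*Their delays act monotonically.* Choose $u$ with $\|u\|_*=1$ and
$$\langle u,f_p(0)-f_q(0)\rangle=\|f_p(0)-f_q(0)\|=:\gamma>0 .$$
For all delays in $[0,\delta]$, the trajectory stays within $O(\varepsilon+h_0)$ of the origin. For $k\in J$, the derivative of the final state with respect to $d_k$ is
$$\Phi\cdot(f_p-f_q)\big(x(k\tau+d_k)\big),$$
where $\Phi=I+O(h_0)$ is the derivative of the remaining flow. If $h_0$ and $c_0$ are small, the pairing of this derivative with $u$ is at least $\gamma/2$.

Consequently, two good choices $d\le d'$ that agree outside $J$ differ in at most $4\varepsilon/(\gamma\delta)$ slots.

*Counting.* Let $r=\lfloor4\varepsilon/(\gamma\delta)\rfloor+1$, and fix the delays outside $J$. Identify a choice with the set of slots in $J$ that have delay $\delta$. The good choices then form a family of subsets of $J$ with no chain of $r+1$ sets.

By Erdős (1945), the size of such a family is at most the sum of the $r$ largest binomial coefficients $\binom{|J|}{i}$. The probability of a bad choice is therefore at least
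$$\Pr\big[\mathrm{Bin}(|J|,\tfrac12)\ge|J|/2+r\big]\ge\tfrac1{15}e^{-16r^2/|J|}.$$
The last inequality holds for even $|J|$ and integers $0\le r\le|J|/8$ (Matoušek and Vondrák, 2008, Prop. 7.3.2).

We have $r\le K\varepsilon/\delta$ and $|J|\ge ch/\varepsilon$. For large $K_2$, these give both $r\le|J|/8$ and $16r^2/|J|\le K_2\Lambda/h$. ∎

### Proof of Theorem 4.6

*Upper bounds.* Fix any value of the seed in the cruise-and-repair protocol. If $c_2\varepsilon^2>\delta$, Lemma 4.4(2) shows that no message is ever sent. This proves (a). In any case, messages are at least $c_2\varepsilon^2/\delta$ apart, which gives the upper bound in (b).

For (c), put $\ell=\log(12m)$ and
$$h=\begin{cases}c_2\Lambda/\ell&\text{if }c_2\Lambda\le\ell,\\ \lfloor e^{c_2\Lambda}/(12m)\rfloor&\text{otherwise.}\end{cases}$$
In both cases $h\ge(e^{c_2\Lambda}-1)/(24m)$. By Lemma 4.4(3), each cruise lasts longer than $h$ with conditional probability at least $1/2$. The strong law for bounded martingale differences gives $\limsup M(t)/t\le2/h$ almost surely.

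*Lower bounds.* Take a safe protocol, fix its seed, and divide time after the first slot into windows of length $h$. The *silent word* of a window is the list of commands that the controller issues there if no message is sent in the window. It is determined by the past.

If the delays in the window make the silent word unsafe, then a message must be sent in the window.

For (b), take a multiple $h$ of $\tau$ between $K_2\varepsilon^2/\delta$ and twice that number. Then $h\le h_0$ if $c_0$ is small. By Lemma 4.5 we can choose delays, one window after another, that force a message in every window. The rate is at least $1/h$.

For (c), take a multiple $h$ of $\tau$ between $\frac12\min(h_0,\Lambda)$ and $\min(h_0,\Lambda)$. Such a multiple exists and satisfies $h\ge K_2\varepsilon^2/\delta$, because $\varepsilon/\delta\ge1/c_0$ and $\varepsilon^2/\delta\le c_0$.

Let the delays be i.i.d. uniform on $\{0,\delta\}$. By Lemma 4.5 and the same strong law, almost surely
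$$\limsup_{t\to\infty}\frac{M(t)}t\ge\frac1{15h}e^{-K_2\Lambda/h}.$$
The right side is at least $c/\Lambda$ if $\Lambda\le h_0$, and at least $ce^{-K\Lambda}$ otherwise. In both cases it is at least $c_0/(e^{C_0\Lambda}-1)$. This holds for every seed, so Fubini's theorem gives the same bound for the supremum in Definition 2.3. ∎

## Appendix B. Proofs for Section 5

### Proof of Lemma 5.1

Here $Z$ denotes the coordinate of the imbalance that belongs to mode $1$, so $\dot Z+Z=p-\theta$.

The safe one of the two trajectories has velocity $(p-\theta)g+O(\varepsilon)$. The integral of $p-\theta$ over any interval of length at most $1$ is therefore $O(\varepsilon)$. By (A.1), $Z=O(\varepsilon)$. Lemma 4.1 applies to both systems, so both $x$ and $\xi$ are $O(\varepsilon)$.

Put $G=f_1-f_0$, $y=x-ZG(x)$ and $\zeta=\xi-Zg$. Using $\dot x=\dot Zg+O(\varepsilon)$, we find
$$\dot\zeta=A\zeta+Z(Ag+g),$$
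$$\dot y=Ay+Z(Ag+g)-Z\dot Z\,DG(0)g+o(\varepsilon),$$
uniformly in time and in the signal.

Thus $e=y-\zeta+\frac12Z^2DG(0)g$ satisfies $\dot e=Ae+o(\varepsilon)$ and $e(0)=0$. Hence $e=o(\varepsilon)$, and so $x-\xi=o(\varepsilon)$. ∎

### Preliminaries on the linear model

The sensor can compute both $x$ and $\xi$ from the active modes. By Lemma 5.1, a safe protocol for either system is safe for the other with precision $(1+\eta)\varepsilon$. The constants in Theorems 5.2–5.4 vary continuously under this change. It therefore suffices to prove these theorems for the linear model.

For a command sequence, put $E(t)=\int_0^t(\sigma(s)-\theta)\,ds$. Let $t_1<t_2<\cdots$ be the ticks at which the command changes, and now write $d_j$ for the delay at $t_j$.

A *run* is an interval $[t_j,t_{j+1}]$. Its *amplitude* is $\frac12|E(t_{j+1})-E(t_j)|$. Two consecutive runs of amplitude $a$ together last
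$$\frac{2a}{\theta}+\frac{2a}{1-\theta}=\frac{2a}{\omega}.$$

Variation of constants and integration by parts give, for $\|u\|_*\le1$,
$$\langle u,\xi(t)\rangle=\psi_u(0)E(t)+\int_0^t\psi_u'(t-s)E(s)\,ds+\sum_{t_j<t}\varsigma_jd_j\,\psi_u(t-t_j)+O(\delta). \tag{B.1}$$
The signs $\varsigma_j=\pm1$ alternate. The error is $O(\delta)$ because the intervals $[t_j,t_j+\delta]$ are disjoint and $\psi_u'$ is integrable.

Let $\chi$ and $\chi'$ be integrable on $[0,\infty)$. Comparing sums with integrals, separately for odd and even $j$, gives two estimates. If all runs have amplitude at least $a$, then
$$\sum_{t_j<t}|\chi(t-t_j)|\le\frac\omega a\int_0^\infty|\chi|+O(\|\chi'\|_1). \tag{B.2}$$
If $[t-B,t]$ is a union of runs of amplitude at most $a$, then
$$\sum_{t-B\le t_j<t}|\chi(t-t_j)|\ge\frac\omega a\int_0^B|\chi|-O(\|\chi'\|_1). \tag{B.3}$$

For $\tau\le a\le1$, the *zigzag of amplitude $a$* commands mode $1$ until the first tick with $E\ge a$, then mode $0$ until the first tick with $E\le-a$, and so on. It satisfies $|E|\le a+\tau$, and its runs have amplitude at least $a$.

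Over each run of the zigzag, the integral of $E$ is $O(\tau a)$. Over an interval of length at most $1$, it is therefore $O(\tau+a^2)$. By (A.1),
$$\text{the integral term in (B.1) is }O(\tau+a^2)\text{ for the zigzag.} \tag{B.4}$$

### Proof of Theorem 5.2

*Upper bound.* Use the zigzag whose amplitude $a$ is a minimizer in (2). This amplitude is a constant times $\sqrt\delta$.

Since $\psi_u$ has bounded variation, $\sum_j\varsigma_j\psi_u(t-t_j)=O(1)$. We may therefore replace $d_j$ by $d_j-\delta/2$ in (B.1). With (B.2) and (B.4), this gives
$$|\langle u,\xi(t)\rangle|\le a|\psi_u(0)|+\frac{\omega\delta}{2a}\|\psi_u\|_1+O(\tau+\delta)\le(1+o(1))\varepsilon_* .$$

*Lower bound.* Suppose that a command sequence is $\varepsilon$-safe for all delays, with $\varepsilon\le\varepsilon_*$. Taking zero delays shows that it has infinitely many runs, each of length $O(\varepsilon)$. Let $a>0$ be the upper limit of their amplitudes.

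Take runs $[t',t'']$, with $t'\to\infty$, whose amplitudes tend to $a$ and along which $E$ moves in the same direction. Fix $u$ with $\|u\|_*\le1$. Replacing $u$ by $-u$ if necessary, assume that $\psi_u(0)E$ does not decrease along these runs.

We compare two delay sequences. The first delays by $\delta$ exactly those switchings $t_j<t'$ with $\varsigma_j\psi_u(t'-t_j)>0$. The second delays by $\delta$ exactly the other switchings before $t'$. All remaining delays are zero. Call the trajectories $\xi^+$ and $\xi^-$.

By (B.1) and (B.3), letting $t'$ and then $B$ tend to infinity,
$$\liminf\,\langle u,\xi^+(t')-\xi^-(t')\rangle\ge\frac{\omega\delta}a\|\psi_u\|_1-O(\delta).$$
Since $\xi^+$ is safe and the run has length $O(\varepsilon)$,
$$\liminf\,\langle u,\xi^+(t'')-\xi^+(t')\rangle\ge2a|\psi_u(0)|-O(\varepsilon^2).$$
The two differences add up to $\langle u,\xi^+(t'')-\xi^-(t')\rangle\le2\varepsilon$. The number $a$ does not depend on $u$, so maximizing over $u$ gives $\varepsilon\ge\varepsilon_*-O(\delta)$. ∎

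### Proof of Theorem 5.3

Rescale the state so that $g=1$. Constants may depend on $\varphi$. Note that $\varepsilon^2$ and $\delta$ have the same order. Put
$$\beta=\frac{\omega\delta}{2\kappa\varepsilon^2}=\frac1{4\sin^2\varphi}>\frac14,\qquad\Psi(r)=\frac1\kappa\int_0^r\frac{1-s}{\beta-s(1-s)}\,ds .$$
By the symmetry $s\mapsto1-s$,
$$\Psi(1)=\frac1{2\kappa}\int_0^1\frac{ds}{(s-\frac12)^2+\frac14\cot^2\varphi}=\frac{2\varphi\tan\varphi}\kappa .$$

Start from a known state at a tick, and fix the commands. The states that the delays can produce at time $t$ form an interval $[\mu-w,\mu+w]$. On the intervals $[t_j,t_j+\delta]$ we have
$$\dot w=-\kappa w+\tfrac12,\qquad\dot\mu=-\kappa\mu+\tfrac12-\theta .$$
Elsewhere,
$$\dot w=-\kappa w,\qquad\dot\mu=-\kappa\mu+\sigma-\theta .$$
Safety for all delays means $|\mu|+w\le\varepsilon$. While this holds, runs last $O(\varepsilon)$, and $w$ changes by $O(\delta)$ over a run.

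Write
$$r_j=w(t_j)/\varepsilon,\qquad\Delta_j=t_{j+2}-t_j,\qquad\Delta_j^*=2\varepsilon(1-r_j)/\omega .$$
Integrating the equation for $w$ over two runs gives
$$r_{j+2}-r_j=\frac{2\kappa\varepsilon}\omega\big(\beta-r_j(1-r_j)\big)+\kappa r_j(\Delta_j^*-\Delta_j)+O(\delta). \tag{B.5}$$
This increment is $O(\varepsilon)$. By Taylor's formula,
$$\Psi(r_{j+2})-\Psi(r_j)=\Delta_j+\big(1+\kappa r_j\Psi'(r_j)\big)(\Delta_j^*-\Delta_j)+O(\delta). \tag{B.6}$$

*Lower bound.* During either of the two runs, $\mu$ can move by at most $2\varepsilon(1-r_j)+O(\delta)$. Hence $\Delta_j\le\Delta_j^*+O(\delta)$.

By (B.5) and $\beta>1/4$, each pair of runs raises $r$ by at least $c\varepsilon$. There are thus $O(1/\varepsilon)$ pairs. Summing (B.6) shows that no fixed commands stay safe against all delays for longer than $\Psi(1)+O(\varepsilon)$.

Applying this to silent words, as in Theorem 4.6, we can force a message in every window of length $\Psi(1)+O(\varepsilon)$. Therefore $\liminf R_{\rm det}\ge1/\Psi(1)$.

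*Upper bound.* Fix $\eta\in(0,1)$. The controller starts with mode $1$ and keeps track of the interval of possible states.

- It switches from $1$ to $0$ at the first tick with $\mu+w\ge\varepsilon-2\tau$.
- It switches from $0$ to $1$ at the first tick with $\mu-w\le-\varepsilon+2\tau$.

The sensor simulates the controller, and sends the state at the first tick with $w\ge(1-\eta)\varepsilon$. At the next tick, this resets $w$ to $O(\delta)$.

We always have $w\le(1-\eta)\varepsilon+\delta$, and $\tau=o(\varepsilon)$. Mode $1$ is therefore commanded only at ticks where $\xi<\varepsilon-2\tau$. Such a command expires within time $2\tau$, and $|\dot\xi|\le1$. Since $\xi$ decreases in mode $0$, it never exceeds $\varepsilon$. The lower boundary is symmetric, so the protocol is safe.

For pairs of runs between consecutive resets, the switching rule gives $\Delta_j\ge\Delta_j^*-O(\tau)\ge c\eta\varepsilon$. By (B.6),
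$$\Psi(r_{j+2})-\Psi(r_j)\le\Delta_j+O(\tau)=(1+o(1))\Delta_j .$$
Between consecutive messages, $w/\varepsilon$ rises from $o(1)$ to $1-\eta$. This takes time at least $\Psi(1-\eta)-o(1)$. Letting $\eta\to0$ completes the proof. ∎

### Proof of Theorem 5.4

Again take $g=1$, and put $I=4\kappa\varepsilon^3/(27\omega v\delta^2)$.

Fix an initial state and the commands. At a tick $t$, the deviation $\xi(t)-\mathbb E\xi(t)$ is a sum of independent centered terms, one for each switching. Each term has modulus at most $2\delta$, and the total variance is
$$S^2=(1+o(1))\,v\delta^2\sum_{t_j<t}e^{-2\kappa(t-t_j)} . \tag{B.7}$$

*Upper bound on the rate.* Starting from $\xi=O(\tau)$, the controller plays the zigzag of amplitude $\varepsilon/3$. At the first tick with $|\xi|\ge\varepsilon-3\tau$, the sensor sends the state. The controller then commands the mode that moves $\xi$ towards $0$, for as many slots as bring it to $O(\tau)$, and restarts the zigzag. The sensor is silent during this correction.

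The message is sent when $|\xi|\le\varepsilon-2\tau$, and the correction takes effect within time $2\tau$. So the protocol is safe.

Consider a zigzag continued forever. The means of the delay terms alternate in sign and sum to $O(\delta)$. By (B.1) and (B.4), $|\mathbb E\xi|\le(1/3+o(1))\varepsilon$. By (B.2) and (B.7),
$$S^2\le(1+o(1))\frac{3\omega v\delta^2}{2\kappa\varepsilon}.$$
Also $\delta\varepsilon=o(\delta^2/\varepsilon)$. Bernstein's inequality therefore bounds the probability of a deviation of $(2/3-o(1))\varepsilon$, at any given tick, by $e^{-(1-o(1))I}$.

There are fewer than $1/\delta=e^{o(I)}$ ticks per unit time. Each zigzag thus lasts at least $e^{(1-o(1))I}$ with conditional probability at least $1/2$. It follows that $R_{\rm iid}\le e^{-(1-o(1))I}$.

*Lower bound on the rate.* We use Kolmogorov's lower exponential inequality (Stout, 1974, Thm. 5.2.2). It states that for every $\eta>0$ there are $y_0,\pi_0>0$ with the following property. If $Y$ is a sum of independent centered terms bounded by $L$, with variance $S^2$, then
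$$\Pr[Y>yS]\ge e^{-(1+\eta)y^2/2}\quad\text{whenever }y\ge y_0\text{ and }yL/S\le\pi_0 .$$

Fix a small $\eta>0$ and put $k=\lceil2/\eta\rceil$. Consider the silent word of a window made of pieces $0,\dots,k+1$, each of length $1/\eta$ rounded up to a multiple of $\tau$.

We may assume that $E$ changes by less than $3\varepsilon$ on every stretch of constant commands, since otherwise the word is unsafe for all delays. For $i\le k$, let $a_i\le3\varepsilon/2$ be the largest amplitude of a run that starts in piece $i$.

For some $1\le i\le k$ we have $a_i\ge a_{i-1}-\eta\varepsilon$, since otherwise $a_0>2\varepsilon$. Put $a=a_i$, and let $t'$ be the start of a run of amplitude $a$ in piece $i$. All runs that start in $[t'-1/\eta,t']$ have amplitude at most $a+\eta\varepsilon$. By (B.3) and (B.7), the variance of $\xi(t')$ satisfies
$$S^2\ge\big(1-e^{-2\kappa/\eta}-o(1)\big)\frac{\omega v\delta^2}{2\kappa(a+\eta\varepsilon)} .$$

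Along a safe trajectory, the run that starts at $t'$ moves $\xi$ by $2a+o(\varepsilon)$ in a fixed direction. Safety therefore confines $\xi(t')$ to a fixed interval of half-length at most
$$z=\max(\varepsilon-a,0)+\eta\varepsilon .$$
Wherever this interval lies, it excludes one of the events $\xi(t')>\mathbb E\xi(t')+z$ and $\xi(t')<\mathbb E\xi(t')-z$.

Apply Kolmogorov's inequality with $L=2\delta$ and $y=\max(z/S,y_0)$. Its side condition holds because $S^2\ge c\delta^2/\varepsilon$ and $\varepsilon^2=o(\delta)$. Since $a(\varepsilon-a)^2\le4\varepsilon^3/27$ on $[0,\varepsilon]$,
$$z^2(a+\eta\varepsilon)\le\big(4/27+O(\eta)\big)\varepsilon^3 .$$
The silent word is thus unsafe with probability at least $e^{-(1+O(\eta)+o(1))I}$.

The window length stays bounded as $\delta\to0$. As in Theorem 4.6, we obtain $R_{\rm iid}\ge e^{-(1+O(\eta)+o(1))I}$. Letting $\eta\to0$ completes the proof. ∎
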